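\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\VN}{{\rm VN}(\Phi)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Affiliated Koopman generators and rigidity]{Affiliated Koopman generators and rigidity of measure-preserving control systems on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

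\thanks{2020 {\it Mathematics Subject Classification.} 37A15, 37C30, 46L10, 46L51, 93B28}
\thanks{{\it Key words and phrases:} Koopman operator, control-affine systems, affiliated operators, finite von Neumann algebras, tight cocycles, Killing fields}


\begin{abstract}
We determine which measure-preserving control systems on a finite-dimensional manifold have Koopman generators affiliated with a finite von Neumann algebra. Consider at most countably many $C^{1}$ flows on a $d$-dimensional manifold which preserve a common Borel probability measure. We prove that the von Neumann algebra generated by their Koopman operators has no direct summand of type ${\rm II}_{1}$. It is finite if and only if, on the support of almost every ergodic component, the flows come from an action of a Lie group $K\times\bb{R}^{n}$ with $K$ compact. This group can be taken of dimension at most $d(d+1)/2$, and the bound is sharp. The same conclusion holds if the generators are only assumed measurable with respect to a semifinite trace. For every such family of flows, the finite part of the algebra is carried by a factor of the system. As an application, if the drift is ergodic for a compactly supported, non-atomic measure with a simple zero Lyapunov exponent, then the only measure-preserving controls compatible with a finite algebra are constant multiples of the drift. Type ${\rm II}_{1}$ summands do occur in discrete time and on infinite-dimensional state spaces.
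\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Finite von Neumann algebras and classical control systems}
Operator methods in nonlinear control trade the nonlinearity of a system for the infinite dimension of a space of observables. Consider a control-affine system
\begin{gather*}
    \frac{d}{dt}x(t)=\vec{V}_{0}(x(t))+\sum_{j=1}^{N}u_{j}(t)\vec{V}_{j}(x(t))
\end{gather*}
on a manifold $X$, and suppose that the flow $\Phi_{j}$ of each $\vec{V}_{j}$ preserves a probability measure $\mu$. The Koopman groups $f\mapsto f\circ\Phi_{j}^{t}$ are then unitary on $L^{2}(X,\mu)$, and their skew-adjoint generators $V_{0},\hdots,V_{N}$ serve as the drift and control terms of a bilinear system. These generators are usually unbounded, so that their sums and commutators need not be essentially skew-adjoint.

Giannakis and Hoefer \cite{gh} proposed to handle such difficulties, for quantum and classical systems alike, by assuming that all of the generators are affiliated with one \textit{finite} von Neumann algebra. The affiliated operators then form a $*$-algebra \cite{mvn}, and each strongly closed group of unitaries in the algebra has a Lie algebra \cite{am}. Optimal control in tracial von Neumann algebras has since been developed in \cite{ht}. A single flow always satisfies the assumption, since its Koopman group generates an abelian algebra. The classical example worked out in \cite{gh} consists of commuting linear flows on a torus, and it is pointed out there that other algebras might be used. This raises the question of which classical systems the theory reaches. In particular, can such a system generate an algebra of type ${\rm II}_{1}$? That is the case in which the theory does not reduce to a measurable family of matrix systems.

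It is known that an exact \textit{finite-dimensional} bilinear lift forces the vector fields to generate a finite-dimensional Lie algebra \cite{katsus}; see \cite{belabbas} for a characterization in the polynomial setting. Affiliation looks much weaker. It permits continuous spectrum and infinite-dimensional Lie algebras, and if the state space is a Hilbert space it permits every ${\rm II}_{1}$ factor with two self-adjoint generators (Example \ref{ex:gaussian}).

\subsection{Finite von Neumann algebras and rigidity}
We answer the question for any finite or countable family $\Phi=(\Phi_{j})$ of $C^{1}$ flows on a $d$-dimensional manifold preserving a Borel probability measure $\mu$. The manifold need not be compact, the measure may be singular and non-ergodic, and nothing is assumed about Lie brackets. Write $\VN$ for the von Neumann algebra generated by all of the Koopman groups. The main results, Theorems \ref{thm:structure} and \ref{thm:classification}, say the following.
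\begin{itemize}
    \item[(i)] The algebra $\VN$ has no direct summand of type ${\rm II}_{1}$.
    \item[(ii)] The $V_{j}$ are affiliated with a common finite von Neumann algebra if and only if, on the support of almost every ergodic component, the $\Phi_{j}$ are one-parameter subgroups of an action of $K\times\bb{R}^{n}$, where $K$ is a compact Lie group. One can take $\dim K+n\leq d(d+1)/2$.
    \item[(iii)] Whether or not $\VN$ is finite, its finite part is carried by the $L^{2}$-space of a factor of the system. On almost every ergodic component of this factor, the flows act through a group as in (ii).
    \item[(iv)] Passing from finite algebras to the $\tau$-measurable operators of a semifinite algebra gives no further examples, even on an invariant subspace. In particular, every closed invariant subspace on which the $V_{j}$ are bounded lies in the finite part.
\end{itemize}
These statements sharply restrict the choice of controls. For a drift which is ergodic for a compactly supported, non-atomic hyperbolic measure, the controls can only rescale the drift (Corollary \ref{cor:hyperbolic}). A smooth system with a single orbit satisfies the affiliation hypothesis exactly when it acts by isometries of a compact Riemannian manifold (Corollary \ref{cor:transitive}).

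The closest earlier results are those of Segal and von Neumann \cite{svn} and Kadison and Singer \cite{ks}. By the latter, a connected \textit{locally compact} group has no unitary representation of type ${\rm II}_{1}$. The group generated by two flows is in general infinite-dimensional, and the main point here is that finiteness of the algebra produces a Lie group in the first place. Statement (iii) is in the spirit of the Halmos--von Neumann theorem \cite{hvn}, with finiteness of the algebra replacing discrete spectrum.

The new ingredient in the proof is an automatic continuity result (Proposition \ref{prop:continuity}). Because the manifold is finite-dimensional, convergence of generators in the measure topology of a trace forces their values on a suitable dense set of observables to converge in $\mu$-measure. A unitary conjugacy class is bounded in the first topology, and so a derivative cocycle of the system is bounded in the second. From there we adapt known ideas. Bounded and tight cocycles reduce to compact groups \cite{aw, schmidt, zimmer_one}, and measurable invariant metrics are a standard tool in rigidity theory \cite{zimmer_two}. A Killing field is determined by its first jet at a point \cite{kobayashi, kostant}. Finally, a Laplacian can be used to integrate a representation of a Lie algebra \cite{nelson_one}. As our metric is only measurable and lives on a factor with no smooth structure, we prove the versions of these facts that we need.

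\subsection{Contents} Section \ref{sec:prelim} fixes notation and recalls what we use about measurable operators and Lie groups. Section \ref{sec:evaluation} proves the automatic continuity result. In Section \ref{sec:lie} we construct invariant metrics and obtain a Lie group for each ergodic component. Section \ref{sec:main} contains the main theorems and their consequences for control, and Section \ref{sec:examples} gives examples showing the role of the hypotheses.

Throughout, the controls are generators of flows that preserve the same probability measure as the drift. The framework of \cite{gh} also allows abstract skew-adjoint controls which do not come from flows, and we make no claim about those.

\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are separable, and inner products are linear in the first variable. We refer to \cite{dixmier} for von Neumann algebras and direct integrals. We write $L^{0}(X,\mu)$ for the space of measurable functions, with the topology of convergence in $\mu$-measure.

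\subsection{Traces and measurable operators}
Let $\cl{M}$ be a von Neumann algebra on $\cl{K}$ with a faithful, normal, semifinite trace $\tau$. A subspace $D\subseteq\cl{K}$ is \textit{$\tau$-dense} if for every $\delta>0$ there is a projection $p\in\cl{M}$ with $p\cl{K}\subseteq D$ and $\tau(p^{\perp})\leq\delta$. A closed operator affiliated with $\cl{M}$ is \textit{$\tau$-measurable} if its domain is $\tau$-dense. We use the following facts (see \cite{nelson_two} and \cite[Chapter I]{terp}).
\begin{itemize}
    \item[(M1)] Under closed sums and products, the $\tau$-measurable operators form a metrizable topological $*$-algebra $L(\cl{M},\tau)$. A base at $0$ for its \textit{measure topology} consists of the sets $N(\epsilon,\delta)$ of those $a$ for which some projection $p\in\cl{M}$ satisfies $p\cl{K}\subseteq\dom(a)$, $\|ap\|\leq\epsilon$ and $\tau(p^{\perp})\leq\delta$.
    \item[(M2)] A countable intersection of $\tau$-dense subspaces is $\tau$-dense, and so is the natural domain of a finite product of $\tau$-measurable operators. A $\tau$-dense subspace of the domain of a $\tau$-measurable operator is a core for it.
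\end{itemize}
A finite algebra on a separable space has a faithful normal tracial state, for which every closed, densely defined affiliated operator is measurable. For $\cl{B}(\cl{K})$ with its usual trace, the measurable operators are the bounded ones.

\begin{lemma}\label{lem:measurable}
Let $a,a_{1},a_{2},\hdots\in L(\cl{M},\tau)$.
\begin{itemize}
    \item[(i)] If $a_{n}\rightarrow a$, then along a subsequence $a_{n}f\rightarrow af$ for all $f$ in a $\tau$-dense subspace.
    \item[(ii)] A $\tau$-dense subspace of $\bigcap_{i\leq k}\dom(a_{i})$ is dense in it for the norm $\|f\|+\sum_{i\leq k}\|a_{i}f\|$.
    \item[(iii)] If $u_{n}\in\cl{M}$ are unitaries and $\epsilon_{n}\rightarrow0$, then $\epsilon_{n}u_{n}au_{n}^{*}\rightarrow0$.
    \item[(iv)] If $Y\in L(\cl{M},\tau)$ is skew-adjoint, then $t^{-1}(e^{tY}ae^{-tY}-a)\rightarrow[Y,a]$ as $t\rightarrow0$.
\end{itemize}
\end{lemma}
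\begin{proof}
For (i), pass to a subsequence with $a_{n}-a\in N(2^{-n},2^{-n})$, witnessed by projections $p_{n}$. Intersect $\bigcup_{m}(\bigwedge_{n\geq m}p_{n})\cl{K}$ with the domains of $a$ and of all $a_{n}$. For (ii), the operator $Tf=(a_{1}f,\hdots,a_{k}f)$ is closed. Its modulus $|T|$ is affiliated with $\cl{M}$ and has the same $\tau$-dense domain, so (M2) applies to it. Part (iii) holds because $N(\epsilon,\delta)$ is invariant under unitary conjugation. For (iv), let $p=1_{[0,R]}(|Y|)$. Then $\|(t^{-1}(e^{tY}-1)-Y)p\|\leq|t|R^{2}$, and $\tau(p^{\perp})\rightarrow0$ as $R\rightarrow\infty$. Hence $t^{-1}(e^{tY}-1)\rightarrow Y$, and (iv) follows from joint continuity of multiplication.
\end{proof}

The restriction of a von Neumann algebra $\cl{N}$ to a closed invariant subspace is isomorphic to $\cl{N}c$, where $c$ is the central support of the projection onto that subspace. So the class of finite type I algebras is stable under such restrictions. It is stable under direct integrals \cite[Part II, Chapters 3 and 5]{dixmier}. It is also stable under passing to von Neumann subalgebras. Indeed, the unit of a type ${\rm II}_{1}$ summand of a subalgebra would have a non-zero component in some summand of type ${\rm I}_{n}$ of the larger algebra, which would then contain a copy of $M_{n+1}(\bb{C})$.

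\subsection{Control systems and Koopman operators}\label{ss:systems}
Let $X$ be a second countable smooth manifold of dimension $d$ without boundary, let $\mu$ be a Borel probability measure on $X$, and put $H=L^{2}(X,\mu)$.

\begin{definition}
A \textit{measure-preserving control system} is a finite or countable family $\Phi=(\Phi_{j})_{j\in J}$ of $\mu$-preserving flows such that each map $(t,x)\mapsto\Phi_{j}^{t}(x)$ is $C^{1}$ on $\bb{R}\times X$.
\end{definition}

Let $\cl{G}$ be the group of diffeomorphisms generated by all $\Phi_{j}^{t}$, and $\cl{G}_{0}$ the countable subgroup generated by those with $t\in\bb{Q}$. For $g\in\cl{G}$ put $U_{g}f=f\circ g$, and write $U_{\Phi_{j}^{t}}=e^{tV_{j}}$. The \textit{Koopman von Neumann algebra} of the system is
\begin{gather*}
    \VN:=\{U_{g}:\;g\in\cl{G}\}''=\{U_{g}:\;g\in\cl{G}_{0}\}''.
\end{gather*}
It is the smallest von Neumann algebra with which every $V_{j}$ is affiliated. For one flow, it is the algebra of \cite[Section 5]{gh}. A closed subspace is \textit{invariant} if it is invariant under every $U_{g}$.

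Let $\cl{Y}$ be the countable set of flows $t\mapsto g^{-1}\Phi_{j}^{t}g$, where $g\in\cl{G}_{0}$ and $j\in J$. For $Y\in\cl{Y}$ we write $\Phi_{Y}^{t}$ for its time-$t$ map and $\vec{Y}$ for its vector field, and we use $Y$ also for its Koopman generator. The conjugate flow $Y^{g}=g^{-1}\Phi_{Y}g$ has generator $U_{g}YU_{g}^{*}$ and vector field $Dg(x)^{-1}\vec{Y}(gx)$. Set
\begin{gather*}
    \Delta_{x}:={\rm span}\{\vec{Y}(x):\;Y\in\cl{Y}\}\subseteq T_{x}X,\qquad r(x):=\dim\Delta_{x}\leq d.
\end{gather*}
For smooth systems, $\Delta_{x}$ is the tangent space to the orbit of $x$ \cite{sussmann}. Approximating times by rationals shows that $Dh(x)^{-1}\vec{V}_{j}(hx)\in\Delta_{x}$ for all $h\in\cl{G}$. By the chain rule, $Dg(x)^{-1}\Delta_{gx}\subseteq\Delta_{x}$. Applying this to $g^{-1}$ as well gives
\begin{gather}\label{eqn:delta}
    Dg(x)\Delta_{x}=\Delta_{gx},\qquad g\in\cl{G},\;x\in X.
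\end{gather}

By the \textit{ergodic components} of $\mu$ we mean those for the countable group $\cl{G}_{0}$. Each component $\nu$ is $\cl{G}$-invariant by continuity, and $H$ is the direct integral of the spaces $L^{2}(X,\nu)$. The invariant Borel function $r$ is $\nu$-almost everywhere equal to a constant $r_{\nu}$.

\subsection{Lie groups of compact type}
A Lie group is \textit{of compact type} if it has the form $L=K\times\bb{R}^{n}$, with $K$ compact, connected and simply connected. Either factor may be trivial. These are exactly the connected, simply connected Lie groups whose Lie algebra $\fr{l}$ has an invariant inner product.

\begin{definition}
Let $\nu$ be a $\cl{G}$-invariant probability measure and $\cl{K}\subseteq L^{2}(X,\nu)$ a closed invariant subspace. We say $\Phi$ \textit{acts on $\cl{K}$ through $L$} if there are elements $\xi_{j}$ generating $\fr{l}$ and a strongly continuous unitary representation $\pi$ of $L$ on $\cl{K}$ such that $\pi(\exp t\xi_{j})f=f\circ\Phi_{j}^{t}$ for all $j$, $t$ and $f\in\cl{K}$.
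\end{definition}

\begin{lemma}\label{lem:extension}
Suppose $\Phi$ acts on $\cl{K}\subseteq L^{2}(X,\nu)$ through a group $L$ of compact type, and let $\cl{F}$ be the $\sigma$-algebra generated by $\cl{K}$, modulo $\nu$.
\begin{itemize}
    \item[(i)] The system acts on $L^{2}(X,\cl{F},\nu)$ through $L$, and the Koopman operators generate a finite type I algebra on this space.
    \item[(ii)] If $L^{2}(X,\cl{F},\nu)=L^{2}(X,\nu)$, then there is a continuous right action of $L$ on $\supp\nu$ with $x\cdot\exp(t\xi_{j})=\Phi_{j}^{t}(x)$. The vector $\vec{\xi}(x)=\frac{d}{dt}\big|_{t=0}\,x\cdot\exp(t\xi)$ exists, is linear in $\xi\in\fr{l}$, and is continuous in $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L'$ be the subgroup generated by the $\exp(t\xi_{j})$. The span of $\Ad(L')\{\xi_{j}\}$ contains each $\xi_{j}$ and is stable under each $\ad\xi_{j}$, so it equals $\fr{l}$. Choose a basis $\eta_{1},\hdots,\eta_{m}$ from $\Ad(L')\{\xi_{j}\}$. Then
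\begin{gather}\label{eqn:chart}
    (t_{1},\hdots,t_{m})\mapsto\exp(t_{1}\eta_{1})\cdots\exp(t_{m}\eta_{m})
\end{gather}
parametrizes a neighborhood of the identity by elements of $L'$. Hence $L'=L$.

To a word $l=\exp(t_{1}\xi_{j_{1}})\cdots\exp(t_{k}\xi_{j_{k}})$ associate $g=\Phi_{j_{k}}^{t_{k}}\cdots\Phi_{j_{1}}^{t_{1}}$, so that $U_{g}=\pi(l)$ on $\cl{K}$. Suppose two words for $l$ give $g$ and $g'$. Then $U_{g}$ and $U_{g'}$ agree on bounded Borel functions of finitely many elements of $\cl{K}$, and so on $L^{2}(X,\cl{F},\nu)$. Thus $l\mapsto U_{g}$ is a representation on this space. In case (ii), $g=g'$ almost everywhere, hence on $\supp\nu$, and $x\cdot l:=gx$ defines a right action. In the coordinates (\ref{eqn:chart}), $g$ is a composition of $m$ fixed $C^{1}$ flows at times $t_{1},\hdots,t_{m}$. This gives all the continuity and differentiability claims.

Finally, decompose a representation of $K\times\bb{R}^{n}$ into its $K$-isotypic components. On each component the group acts inside $M_{k}(\bb{C})\otimes\cl{A}$, for some $k$ and some abelian algebra $\cl{A}$. The generated algebra is therefore finite of type I.
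\end{proof}

\section{Pointwise evaluation of measurable operators}\label{sec:evaluation}
In Sections \ref{sec:evaluation} and \ref{sec:lie} we fix a measure-preserving control system $\Phi$. The goal of this section is to compare convergence in measure for a trace with convergence in measure for $\mu$.

\subsection{Differentials of measurable functions}
Call $\phi\in L^{0}(X,\mu)$ \textit{differentiable in measure} if, for every $Y\in\cl{Y}$, the quotient $t^{-1}(\phi\circ\Phi_{Y}^{t}-\phi)$ converges in $\mu$-measure as $t\rightarrow0$. We denote the limit by $Y\phi$. This is consistent with the notation for $\phi\in\bigcap_{Y}\dom(Y)$.

\begin{lemma}\label{lem:differential}
If $\phi$ is differentiable in measure, then for almost every $x$ there is a real-linear map $d\phi(x):\Delta_{x}\rightarrow\bb{C}$ such that $(Y\phi)(x)=d\phi(x)(\vec{Y}(x))$ for all $Y\in\cl{Y}$.
\end{lemma}
\begin{proof}
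Fix Borel representatives. Fix also $Y_{1},\hdots,Y_{k}\in\cl{Y}$, and for $t\in\bb{R}^{k}$ put
\begin{gather*}
    \theta_{x}(t)=\Phi_{Y_{1}}^{t_{1}}\cdots\Phi_{Y_{k}}^{t_{k}}(x),\qquad\ell_{x}(t)=\sum_{i}t_{i}(Y_{i}\phi)(x).
\end{gather*}
There are countably many such tuples, and any tuple can be extended to one which spans $\Delta_{x}$. So it suffices to show that $\ell_{x}$ vanishes on $\ker D\theta_{x}(0)$, for almost every $x$ at which the $\vec{Y}_{i}(x)$ span $\Delta_{x}$.

We have the telescoping identity
\begin{gather*}
    \phi(\theta_{x}(t))-\phi(x)=\sum_{i}\big(\phi\circ\Phi_{Y_{i}}^{t_{i}}-\phi\big)\big(\Phi_{Y_{i+1}}^{t_{i+1}}\cdots\Phi_{Y_{k}}^{t_{k}}x\big).
\end{gather*}
The flows preserve $\mu$ and act continuously on $L^{0}(X,\mu)$. Hence for each fixed $t$,
\begin{gather*}
    F_{\epsilon}(x,t):=\epsilon^{-1}\big(\phi(\theta_{x}(\epsilon t))-\phi(x)\big)\longrightarrow\ell_{x}(t)
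\end{gather*}
in $\mu$-measure as $\epsilon\rightarrow0$. Let $B$ be the unit ball of $\bb{R}^{k}$. By dominated convergence and Fubini's Theorem, there are $\epsilon_{n}\rightarrow0$ such that, for almost every $x$, we have $F_{\epsilon_{n}}(x,\cdot)\rightarrow\ell_{x}$ in Lebesgue measure on $B$.

Fix such an $x$ at which the $\vec{Y}_{i}(x)$ span $\Delta_{x}$, and put $N=\ker D\theta_{x}(0)$. By (\ref{eqn:delta}), the partial derivatives of $\theta_{x}$ at $t$ lie in $\Delta_{\theta_{x}(t)}$, which has dimension $r(x)$. The rank of $\theta_{x}$ at $0$ is $r(x)$, so the rank is constant near $0$. The constant rank theorem gives a local $C^{1}$ diffeomorphism $\kappa$ of $(\bb{R}^{k},0)$, with $D\kappa(0)=I$, such that $\theta_{x}\circ\kappa$ is constant in the directions of $N$ near $0$. The maps $\kappa_{n}(t)=\epsilon_{n}^{-1}\kappa(\epsilon_{n}t)$ converge to the identity in $C^{1}(B)$. Therefore $F_{\epsilon_{n}}(x,\kappa_{n}(\cdot))\rightarrow\ell_{x}$ in measure on $\frac{1}{2}B$. For large $n$ these functions take equal values at $t$ and $t+v$, whenever $t\in\frac{1}{4}B$ and $v\in N\cap\frac{1}{4}B$. Passing to the limit gives $\ell_{x}(v)=0$.
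\end{proof}

\subsection{Automatic continuity}\label{ss:continuity}
From here to the end of Section \ref{sec:lie}, we make the following assumption.
\begin{itemize}
    \item[(H)] $\cl{K}\subseteq H$ is a closed invariant subspace, $(\cl{M},\tau)$ is a semifinite von Neumann algebra on $\cl{K}$, and $V_{j}|_{\cl{K}}\in L(\cl{M},\tau)$ for every $j\in J$.
\end{itemize}
We drop restrictions to $\cl{K}$ from the notation. Under (H), each $U_{g}$ lies in $\cl{M}$ and each $Y\in\cl{Y}$ lies in $L(\cl{M},\tau)$. Let $\fr{v}$ be the real linear span of $\cl{Y}$ in $L(\cl{M},\tau)$, and let $\fr{g}$ be the real Lie algebra it generates. Both have at most countable dimension, and we give them the measure topology. The formula $a^{g}:=U_{g}aU_{g}^{*}$ defines a right action of $\cl{G}_{0}$ on $\fr{g}$ by continuous automorphisms.

The closure of $\fr{v}$ in $L(\cl{M},\tau)$ is invariant under conjugation by $e^{tY}$, for $Y\in\cl{Y}$ and $t\in\bb{Q}$. By Lemma \ref{lem:measurable}(iv) it is invariant under $\ad Y$. Consequently,
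\begin{gather}\label{eqn:dense}
    \fr{v}\text{ is dense in }\fr{g}.
\end{gather}

Let $\cl{W}$ be the set of words in $\cl{Y}$, including the empty word $1$. Let $D\subseteq\cl{K}$ be the intersection of the natural domains of all $w\in\cl{W}$. By (M2), $D$ is $\tau$-dense. It is invariant under $\cl{Y}$ and under $U_{g}$ for $g\in\cl{G}_{0}$, and $\fr{g}$ acts on it by skew-symmetric operators. The seminorms $\|wf\|$, $w\in\cl{W}$, make $D$ a separable metrizable space on which each $a\in\fr{g}$ is continuous. By Lemma \ref{lem:measurable}(ii), every $\tau$-dense subspace of $D$ is dense in $D$.

\begin{proposition}\label{prop:continuity}
For every $f\in D$, the map $a\mapsto af$ is continuous from $\fr{g}$ to $L^{0}(X,\mu)$.
\end{proposition}
\begin{proof}
We first show that if $a_{n}\in\fr{v}$ and $a_{n}\rightarrow a\in\fr{g}$, then $a_{n}f\rightarrow af$ in $\mu$-measure. It suffices to find a subsequence which converges almost everywhere, since the argument can be applied to any subsequence. Write $a_{n}$ as a linear combination of elements of $\cl{Y}$, and let $\vec{a}_{n}$ be the same combination of vector fields. By Lemma \ref{lem:differential}, $a_{n}h=dh(\vec{a}_{n})$ for $h\in D$.

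By Lemma \ref{lem:measurable}(i), we may assume that $a_{n}h\rightarrow ah$ in norm for all $h$ in a $\tau$-dense subspace $D'\subseteq D$. Choose $f_{m}\in D'$ converging to $f$ in $D$. Pass to subsequences, first in $m$ and then in $n$, by diagonal arguments. We may then assume that for almost every $x$,
\begin{gather*}
    df_{m}(x)\rightarrow df(x),\qquad(af_{m})(x)\rightarrow(af)(x),\\
    \lim_{n}df_{m}(x)(\vec{a}_{n}(x))=(af_{m})(x)\quad\text{for each }m.
\end{gather*}
Let $P_{x}$ be the span of the functionals $df_{m}(x)$. The limit $\alpha_{x}(\beta)=\lim_{n}\beta(\vec{a}_{n}(x))$ exists for every $\beta\in P_{x}$ and is linear in $\beta$. Since $\Delta_{x}$ is finite-dimensional, $P_{x}$ is closed and $\alpha_{x}$ is continuous. Thus $df(x)\in P_{x}$, and
\begin{gather*}
    \lim_{n}(a_{n}f)(x)=\alpha_{x}(df(x))=\lim_{m}\alpha_{x}(df_{m}(x))=\lim_{m}(af_{m})(x)=(af)(x).
\end{gather*}

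Now let $b_{n}\rightarrow0$ in $\fr{g}$. By (\ref{eqn:dense}) and the case just proved, there are $a_{n}\in\fr{v}$ with $a_{n}-b_{n}\rightarrow0$ in $\fr{g}$ and $a_{n}f-b_{n}f\rightarrow0$ in $L^{0}(X,\mu)$. Then $a_{n}\rightarrow0$, so $a_{n}f\rightarrow0$, and hence $b_{n}f\rightarrow0$.
\end{proof}

\section{Invariant metrics and the dynamical Lie algebra}\label{sec:lie}
We now show that, on almost every ergodic component, $\fr{g}$ acts through a finite-dimensional quotient with an invariant inner product. One lemma on invariant metrics is used twice: first to bound the dimension, and then to obtain the inner product.

\subsection{Regular fields}
Let $\fr{g}^{*}$ be the algebraic dual of $\fr{g}$, with the topology of pointwise convergence. The group $\cl{G}_{0}$ acts on it on the left by $(g\lambda)(a)=\lambda(a^{g})$. As $\fr{g}$ has a countable basis, a linear map from $\fr{g}$ to the real-valued functions in $L^{0}(X,\mu)$ is the same thing, up to a null set, as a measurable map $\omega:x\mapsto\omega_{x}$ from $X$ to $\fr{g}^{*}$. For the same reason, a multilinear identity which holds almost everywhere for each choice of arguments holds for all arguments outside a single null set.

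\begin{definition}
A measurable map $\omega:X\rightarrow\fr{g}^{*}$ is \textit{regular} if the corresponding map $\fr{g}\rightarrow L^{0}(X,\mu)$ is continuous. A \textit{regular field} is a family of subspaces $E_{x}\subseteq\fr{g}^{*}$, of essentially bounded dimension, spanned by the values of countably many regular maps. We write $E_{x}^{\perp}\subseteq\fr{g}$ for the annihilator.
\end{definition}

Regularity is preserved by finite linear combinations with measurable coefficients, and by gluing along countable measurable partitions. Partition $X$ according to which of the spanning maps form a basis. This shows that a regular field has a measurable basis, and that all of its measurable sections are regular. Moreover,
\begin{gather}\label{eqn:injective}
    \text{restriction to }\fr{v}\text{ is injective on }E_{x}\text{ for almost every }x.
\end{gather}
Otherwise, linear algebra in a measurable basis would give a non-zero section vanishing on $\fr{v}$, and its regularity would contradict (\ref{eqn:dense}).

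The next lemma is a form of the reduction of tight cocycles to compact groups (compare \cite{aw, schmidt, zimmer_one}).

\begin{lemma}\label{lem:metric}
Let $\sigma$ be either the given action of $\cl{G}_{0}$ on $X$ or the trivial action. Let $E$ be a regular field with $gE_{x}=E_{\sigma_{g}x}$ almost everywhere, for all $g\in\cl{G}_{0}$. Then there is a measurable family $q_{x}$ of positive semidefinite symmetric bilinear forms on $\fr{g}$, with kernels $E_{x}^{\perp}$, such that $q:\fr{g}\times\fr{g}\rightarrow L^{0}(X,\mu)$ is jointly continuous and, almost everywhere,
\begin{gather}\label{eqn:q_invariant}
    q_{\sigma_{g}x}(a,b)=q_{x}(a^{g},b^{g}),\qquad a,b\in\fr{g},\;g\in\cl{G}_{0}.
\end{gather}
\end{lemma}
\begin{proof}
We may work on an invariant set $X'$ where $\dim E_{x}$ is a constant $k\geq1$. Choose a measurable basis $\omega^{1},\hdots,\omega^{k}$. Let $c(g,x)\in GL_{k}(\bb{R})$ be the matrix of $g:E_{x}\rightarrow E_{\sigma_{g}x}$, so that $c$ is a cocycle over $\sigma$ and
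\begin{gather}\label{eqn:cocycle}
    \omega^{i}_{x}(a^{g})=\sum_{l}c_{li}(g,x)\,\omega^{l}_{\sigma_{g}x}(a).
\end{gather}

We claim that $c$ is \textit{tight}: for each $\epsilon>0$ there is a compact subset of $GL_{k}(\bb{R})$ which, for every $g$, contains $c(g,x)$ for all $x$ outside a set of measure $\epsilon$. By independence of the $\omega^{l}_{y}$, there are a finite set $A\subseteq\fr{g}$ and $R>0$ such that
\begin{gather*}
    |v|\leq R\max_{a\in A}\Big|\sum_{l}v_{l}\,\omega^{l}_{y}(a)\Big|,\qquad v\in\bb{R}^{k},
\end{gather*}
for all $y$ outside a set of measure $\epsilon/4$. Apply this with $y=\sigma_{g}x$ and $v$ a column of $c(g,x)$. Since $\sigma_{g}$ preserves $\mu$, (\ref{eqn:cocycle}) bounds these columns by $R\max_{i,\,a\in A}|\omega^{i}_{x}(a^{g})|$ outside a set of measure $\epsilon/4$. By regularity and Lemma \ref{lem:measurable}(iii), each family $\{\omega^{i}(a^{g}):g\in\cl{G}_{0}\}$ is bounded in measure. So there is a bound for $\|c(g,x)\|$, independent of $g$, which holds outside a set of measure $\epsilon/2$. The same then holds for $c(g,x)^{-1}=c(g^{-1},\sigma_{g}x)$, and the claim follows.

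The group $\cl{G}_{0}$ acts on $X'\times GL_{k}(\bb{R})$ by $(x,h)\mapsto(\sigma_{g}x,c(g,x)h)$, preserving the product of $\mu$ and Haar measure. Let $B$ be a compact neighborhood of the identity, of Haar measure $|B|$. Let $\eta\geq0$ be the element of least $L^{2}$-norm in the closed convex hull of the orbit of $1_{X'\times B}$. By uniqueness, $\eta$ is invariant. Suppose $Z\subseteq X'$ has positive measure. By tightness, there is a compact set $C$ such that every function in the orbit has integral at least $\frac{1}{2}\mu(Z)|B|$ over $Z\times C$. The same is then true of $\eta$. Hence $\eta(x,\cdot)\neq0$ for almost every $x$.

The function $\psi_{x}(h)=\int_{B}\eta(x,hb)\,db$ is a convolution of two $L^{2}$-functions. It is therefore continuous and vanishes at infinity, and it is not identically zero. So $O_{x}=\{h:\psi_{x}(h)>\frac{1}{2}\max\psi_{x}\}$ is open, non-empty and relatively compact. Invariance of $\eta$ gives $O_{\sigma_{g}x}=c(g,x)O_{x}$. The positive definite matrices $p(x)=\int_{O_{x}}hh^{T}dh$ thus satisfy $p(\sigma_{g}x)=c(g,x)p(x)c(g,x)^{T}$. Put
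\begin{gather*}
    q_{x}(a,b)=\sum_{i,l}p_{il}(x)\,\omega^{i}_{x}(a)\,\omega^{l}_{x}(b).
\end{gather*}
Continuity follows from regularity of the $\omega^{i}$, and (\ref{eqn:q_invariant}) follows from (\ref{eqn:cocycle}).
\end{proof}

\subsection{The Killing equation}
The following is the algebraic content of the classical bound on the dimension of an isometry group \cite{kobayashi}.

\begin{lemma}\label{lem:killing}
Let $q$ be a positive semidefinite symmetric bilinear form on a real Lie algebra $\fr{g}$, with kernel $\fr{h}$ of finite codimension $k$. Suppose that
\begin{gather}\label{eqn:killing}
    q([c,a],b)+q(a,[c,b])=0,\qquad c\in\fr{h},\;a,b\in\fr{g}.
\end{gather}
Then $\fr{h}$ contains an ideal of $\fr{g}$ of codimension at most $k(k+1)/2$.
\end{lemma}
\begin{proof}
Taking $a\in\fr{h}$ in (\ref{eqn:killing}) shows that $\fr{h}$ is a subalgebra. It acts on $\fr{g}/\fr{h}$ by skew-symmetric maps, with kernel $\fr{n}=\{c\in\fr{h}:[c,\fr{g}]\subseteq\fr{h}\}$. So $\fr{n}$ has codimension at most $k+k(k-1)/2$ in $\fr{g}$. For $c\in\fr{n}$, put $T(a,b,e)=q([[c,a],b],e)$. Since $[c,a]\in\fr{h}$, the form $T$ is antisymmetric in $(b,e)$. Since $[[c,a],b]-[[c,b],a]=[c,[a,b]]\in\fr{h}$, it is symmetric in $(a,b)$. A trilinear form with these two symmetries is zero. Hence $[c,a]\in\fr{n}$, and $\fr{n}$ is an ideal.
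\end{proof}

\begin{proposition}\label{prop:ideal}
For almost every $x$ there is an ideal $\fr{n}_{x}\subseteq\fr{g}$, of codimension at most $r(x)(r(x)+1)/2$, with the following property. For each $f\in D$ and almost every $x$, the functional $a\mapsto(af)(x)$ vanishes on $\fr{n}_{x}$.
\end{proposition}
\begin{proof}
Call a regular map $\omega$ \textit{tensorial} if, for almost every $x$, there is $\hat{\omega}_{x}\in\Delta_{x}^{*}$ with $\omega_{x}(Y)=\hat{\omega}_{x}(\vec{Y}(x))$ for all $Y\in\cl{Y}$. By (\ref{eqn:injective}), any finite family of tensorial maps spans a space of dimension at most $r(x)$ at almost every $x$. The same then holds for countable families. Choose a countable family of tensorial maps whose span $E_{x}$ maximizes $\int\dim E_{x}\,d\mu$; the union of a maximizing sequence of families will do. Then $E$ is a regular field, $\dim E_{x}\leq r(x)$, and every tensorial map is a section of $E$.

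If $\omega$ is tensorial and $g\in\cl{G}_{0}$, then $x\mapsto g^{-1}\omega_{gx}$ is regular. It is tensorial, with associated functional $\hat{\omega}_{gx}\circ Dg(x)$. Hence $g^{-1}E_{gx}\subseteq E_{x}$, and using $g^{-1}$ gives equality. Let $q$ be given by Lemma \ref{lem:metric} for $E$ and the given action.

Fix $a,b\in\fr{g}$ and put $\phi=q(a,b)\in L^{0}(X,\mu)$. For $Y\in\cl{Y}$ and $t\in\bb{Q}$, equation (\ref{eqn:q_invariant}) reads
\begin{gather*}
    \phi\circ\Phi_{Y}^{t}=q(e^{tY}ae^{-tY},e^{tY}be^{-tY}).
\end{gather*}
Lemma \ref{lem:measurable}(iv) and the continuity of $q$ show that, along rational $t\rightarrow0$,
\begin{gather}\label{eqn:derivative}
    t^{-1}(\phi\circ\Phi_{Y}^{t}-\phi)\longrightarrow q([Y,a],b)+q(a,[Y,b])
\end{gather}
in $\mu$-measure. The left side is continuous in $t\neq0$, so the convergence holds along real $t$. Thus $\phi$ is differentiable in measure. The map $c\mapsto q([c,a],b)+q(a,[c,b])$ is regular, and by (\ref{eqn:derivative}) and Lemma \ref{lem:differential} it is tensorial. It is therefore a section of $E$, and vanishes at almost every $x$ on $E_{x}^{\perp}=\ker q_{x}$.

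So $q_{x}$ satisfies (\ref{eqn:killing}) for almost every $x$, and Lemma \ref{lem:killing} gives an ideal $\fr{n}_{x}\subseteq E_{x}^{\perp}$ of the required codimension. For $f\in D$, the real and imaginary parts of $a\mapsto af$ are regular by Proposition \ref{prop:continuity} and tensorial by Lemma \ref{lem:differential}. They are sections of $E$, so they vanish on $\fr{n}_{x}$.
\end{proof}

\subsection{The Lie group of an ergodic component}
We need an ideal which does not vary along orbits. Derivatives in measure cannot detect this, because a non-constant function can have derivative zero in measure. We therefore return to functions in the domains of the generators, which are absolutely continuous along trajectories.

Fix a countable dense subset $D_{0}\subseteq D$ which is stable under $\cl{Y}$, under $U_{g}$ for $g\in\cl{G}_{0}$, and under multiplication by $i$. Choose Borel representatives of its elements. For $w\in\cl{W}$ and $f\in D_{0}$, define
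\begin{gather*}
    \lambda^{w,f}_{x}(a):={\rm Re}\,(waf)(x),\qquad F_{x}:={\rm span}\{\lambda^{w,f}_{x}:\;w\in\cl{W},\,f\in D_{0}\},\qquad\fr{k}_{x}:=F_{x}^{\perp}.
\end{gather*}

\begin{proposition}\label{prop:compact_type}
The family $F$ is a regular field, and the following hold for almost every $x$.
\begin{itemize}
    \item[(i)] $\fr{k}_{x}$ is an ideal of codimension at most $r(x)(r(x)+1)/2$, and the image of $\cl{Y}$ spans $\fr{g}/\fr{k}_{x}$.
    \item[(ii)] $F_{gx}=gF_{x}=F_{x}$ for all $g\in\cl{G}_{0}$.
    \item[(iii)] $\fr{g}/\fr{k}_{x}$ has an inner product which is $\ad$-invariant and $\cl{G}_{0}$-invariant.
\end{itemize}
\end{proposition}
\begin{proof}
For $Y\in\cl{Y}$ we have
\begin{gather}\label{eqn:recursion}
    \lambda^{wY,f}(a)=\lambda^{w,f}([Y,a])+\lambda^{w,Yf}(a).
\end{gather}
Argue by induction on the length of $w$, starting from Propositions \ref{prop:continuity} and \ref{prop:ideal}. We find that each $\lambda^{w,f}$ is regular and vanishes on the ideal $\fr{n}_{x}$. So $F$ is a regular field with the stated bound on its dimension. By (\ref{eqn:recursion}), $\fr{k}_{x}$ is stable under each $\ad Y$, and hence is an ideal. The spanning statement follows from (\ref{eqn:injective}). This proves (i).

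For $g\in\cl{G}_{0}$, let $w^{g}$ be obtained by conjugating each letter of $w$. The identity $U_{g}waf=w^{g}a^{g}U_{g}f$ gives
\begin{gather}\label{eqn:lambda_equivariant}
    \lambda^{w,f}_{gx}=g\,\lambda^{w^{g},U_{g}f}_{x}
\end{gather}
almost everywhere. As $(w,f)\mapsto(w^{g},U_{g}f)$ permutes $\cl{W}\times D_{0}$, we get $F_{gx}=gF_{x}$.

Now fix $Y\in\cl{Y}$ and write $g_{t}=\Phi_{Y}^{t}$. If $\phi\in\dom(Y)$, then $\int\chi'(t)e^{tY}\phi\,dt=-\int\chi(t)e^{tY}Y\phi\,dt$ for every test function $\chi$. So for almost every $x$, the function $t\mapsto\phi(g_{t}x)$ has weak derivative $(Y\phi)(g_{t}x)$. We apply this to $\lambda^{w,f}(a)$, noting that $Y(\lambda^{w,f}(a))=\lambda^{Yw,f}(a)$. For almost every $x$, we obtain curves $\ell^{w,f}:\bb{R}\rightarrow\fr{g}^{*}$ which are $C^{1}$ in each coordinate and satisfy
\begin{gather*}
    \ell^{w,f}(t)=\lambda^{w,f}_{g_{t}x}\quad\text{for almost all }t,\qquad\frac{d}{dt}\ell^{w,f}=\ell^{Yw,f}.
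\end{gather*}
Let $F(t)$ be the span of the $\ell^{w,f}(t)$, so that $F(t)=F_{g_{t}x}$ for almost all $t$. After discarding a further null set of $x$, Fubini's Theorem gives two facts. First, $\dim F(t)\leq d(d+1)/2$ for almost all $t$, and hence for all $t$ by lower semicontinuity. Second, (\ref{eqn:lambda_equivariant}) holds at $g_{t}x$ for almost all $t$. By continuity of the curves, this yields
\begin{gather}\label{eqn:shift}
    F(t+s)=g_{s}F(t),\qquad t\in\bb{R},\;s\in\bb{Q}.
\end{gather}

The set of times at which $\dim F(t)$ is maximal is non-empty and open. By (\ref{eqn:shift}) it is invariant under rational translations, so it is all of $\bb{R}$. Near any $t_{0}$, some of the curves, say $\ell_{1},\hdots,\ell_{m}$, therefore form a basis of $F(t)$. Their derivatives lie in $F(t)$, so they solve a linear system $\ell_{i}'=\sum_{k}A_{ik}(t)\ell_{k}$ with continuous coefficients. If $a\in F(t_{0})^{\perp}$, uniqueness of solutions gives $\ell_{i}(t)(a)=0$ near $t_{0}$. Comparing dimensions, we see that $F(t)$ is locally constant, and so constant. Then (\ref{eqn:shift}) gives $g_{s}F(t)=F(t)$. By Fubini's Theorem and invariance of $\mu$, we have $g_{s}F_{y}=F_{y}$ for almost every $y$. The maps $g_{s}$, as $Y$ and $s$ vary, generate $\cl{G}_{0}$. This proves (ii).

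By (ii), Lemma \ref{lem:metric} applies to $F$ and the \textit{trivial} action. It gives forms $q'_{x}$ with kernel $\fr{k}_{x}$ and $q'_{x}(a^{g},b^{g})=q'_{x}(a,b)$. Differentiating as in (\ref{eqn:derivative}) gives $q'_{x}([Y,a],b)+q'_{x}(a,[Y,b])=0$ for $Y\in\cl{Y}$. Since $\cl{Y}$ spans $\fr{g}/\fr{k}_{x}$, this proves (iii).
\end{proof}

For almost every ergodic component $\nu$, the chosen representatives of $D_{0}$ lie in $L^{2}(X,\nu)$. Let $D_{\nu}$ be their span, and $\cl{K}_{\nu}$ its closure.

\begin{proposition}\label{prop:integration}
For almost every ergodic component $\nu$, the subspace $\cl{K}_{\nu}$ is invariant, and $\Phi$ acts on it through a group of compact type of dimension at most $r_{\nu}(r_{\nu}+1)/2$.
\end{proposition}
\begin{proof}
Any countable list of identities which hold $\mu$-almost everywhere holds $\nu$-almost everywhere, for almost every $\nu$. In particular $U_{g}D_{\nu}=D_{\nu}$ for $g\in\cl{G}_{0}$, so $\cl{K}_{\nu}$ is invariant. Let $Y_{\nu}$ be the Koopman generator of $Y\in\cl{Y}$ on $L^{2}(X,\nu)$. The identities
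\begin{gather*}
    f\circ\Phi_{Y}^{t}-f=\int_{0}^{t}(Yf)\circ\Phi_{Y}^{s}\,ds,\qquad f\in D_{0},\;t\in\bb{Q},
\end{gather*}
show that $D_{\nu}\subseteq\dom(Y_{\nu})$ and that $Y_{\nu}f=Yf$. The kernel of the map from the free Lie algebra on $\cl{Y}$ onto $\fr{g}$ has at most countable dimension. Hence $Y\mapsto Y_{\nu}|_{D_{\nu}}$ extends to a representation $\rho$ of $\fr{g}$ by skew-symmetric operators on $D_{\nu}$. It satisfies $U_{g}\rho(a)U_{g}^{*}=\rho(a^{g})$, and ${\rm Re}\,\rho(a)f=\lambda^{1,f}(a)$ for $f\in D_{0}$.

The subspace $\fr{k}_{x}$ is described by countably many measurable functions of $x$. To see this, fix a basis of $\fr{g}$, extract from it the lexicographically first basis of $\fr{g}/\fr{k}_{x}$, and record the coordinates of the remaining vectors. By Proposition \ref{prop:compact_type}(ii) these functions are invariant. So $\fr{k}_{x}$ equals a fixed ideal $\fr{k}$ for $\nu$-almost every $x$. Since $iD_{0}=D_{0}$, it follows that $\rho(\fr{k})=0$. Thus $\rho$ is a representation of $\fr{l}=\fr{g}/\fr{k}$. We give $\fr{l}$ the inner product of Proposition \ref{prop:compact_type}(iii), taken at one $\nu$-typical point.

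It remains to integrate $\rho$. Let $e_{1},\hdots,e_{m}$ be an orthonormal basis of $\fr{l}$. The quadratic form $Q(f)=\sum_{i}\|\rho(e_{i})f\|^{2}$ on $D_{\nu}$ is closable, because each $\rho(e_{i})$ is. Let $D^{1}\subseteq\cl{K}_{\nu}$ be the domain of its closure, and $C\geq0$ the associated self-adjoint operator. Each $\rho(\xi)$ extends by continuity to a map $D^{1}\rightarrow\cl{K}_{\nu}$, and
\begin{gather}\label{eqn:weak_bracket}
    \langle\rho([\xi,\eta])f,h\rangle=\langle\rho(\xi)f,\rho(\eta)h\rangle-\langle\rho(\eta)f,\rho(\xi)h\rangle,\qquad f,h\in D^{1}.
\end{gather}
The group $\cl{G}_{0}$ acts orthogonally on $\fr{l}$, so $Q(U_{g}f)=Q(f)$ for $g\in\cl{G}_{0}$. Hence $C$ commutes with these $U_{g}$, and by continuity with all $U_{g}$. The spectral subspaces $\cl{K}^{(n)}=1_{[n,n+1)}(C)\cl{K}_{\nu}$, $n\geq0$, are therefore invariant. They lie in $D^{1}$, and each $\rho(\xi)$ is bounded on them.

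For $Y\in\cl{Y}$, the extension of $\rho(Y)$ is a restriction of the closed operator $Y_{\nu}$. It therefore maps the invariant subspace $\cl{K}^{(n)}$ into itself. As $\cl{Y}$ spans $\fr{l}$, so does every $\rho(\xi)$. By (\ref{eqn:weak_bracket}), $\rho$ is a representation of $\fr{l}$ on $\cl{K}^{(n)}$ by bounded skew-adjoint operators. It integrates to a norm-continuous unitary representation of the simply connected group $L$ with Lie algebra $\fr{l}$. Let $\pi$ be the direct sum of these representations, and $\xi_{j}\in\fr{l}$ the image of $V_{j}$. Then $\pi(\exp t\xi_{j})f=f\circ\Phi_{j}^{t}$ on $\cl{K}_{\nu}$. Finally, replace $\fr{l}$ by the subalgebra generated by the $\xi_{j}$, which again has an invariant inner product, and $L$ by the corresponding simply connected group.
\end{proof}

\section{The Koopman von Neumann algebra of a control system}\label{sec:main}
We now drop assumption (H) and prove the main theorems.

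\subsection{Structure and classification}
Let $z$ be the largest central projection of $\VN$ for which $\VN z$ is finite. We call $zH$ the \textit{finite part} of $H$.

\begin{theorem}\label{thm:structure}
Let $\Phi$ be a finite or countable family of $C^{1}$ flows on a $d$-dimensional manifold $X$, preserving a Borel probability measure $\mu$.
\begin{itemize}
    \item[(i)] The algebra $\VN z$ is of type I. That is, $\VN$ has no summand of type ${\rm II}_{1}$.
    \item[(ii)] There is a countably generated $\sigma$-algebra $\cl{F}$, invariant modulo $\mu$, with $zH=L^{2}(X,\cl{F},\mu)$. For almost every ergodic component $\nu$, the system acts on $L^{2}(X,\cl{F},\nu)$ through a group $L_{\nu}$ of compact type, and
    \begin{gather*}
        \dim L_{\nu}\leq\frac{r_{\nu}(r_{\nu}+1)}{2}\leq\frac{d(d+1)}{2}.
    \end{gather*}
    \item[(iii)] Let $\cl{K}\subseteq H$ be a closed invariant subspace. If all $V_{j}|_{\cl{K}}$ are $\tau$-measurable for some semifinite von Neumann algebra $(\cl{M},\tau)$ on $\cl{K}$, then $\cl{K}\subseteq zH$.
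\end{itemize}
\end{theorem}
\begin{proof}
Let $\cl{K}$ be as in (iii), so that (H) holds. Let $\cl{F}$ be the $\sigma$-algebra generated by the chosen representatives of $D_{0}$. It is generated by $\cl{K}$ modulo $\mu$, and by $\cl{K}_{\nu}$ modulo $\nu$. By Proposition \ref{prop:integration} and Lemma \ref{lem:extension}(i), for almost every $\nu$ the system acts on $L^{2}(X,\cl{F},\nu)$ through a group as in (ii), and generates a finite type I algebra $\cl{N}_{\nu}$ there.

These spaces and algebras form measurable fields, because $\cl{F}$ is countably generated and $\cl{G}_{0}$ is countable. On the direct integral of the spaces, the $U_{g}$ generate a subalgebra of the direct integral of the $\cl{N}_{\nu}$. The space $L^{2}(X,\cl{F},\mu)$ is an invariant subspace of this direct integral. So the restriction of $\VN$ to $L^{2}(X,\cl{F},\mu)$ is finite of type I, and in particular
\begin{gather*}
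    \cl{K}\subseteq L^{2}(X,\cl{F},\mu)\subseteq zH.
\end{gather*}
This proves (iii). Now take $\cl{K}=zH$ and $\cl{M}=\VN z$, with any faithful normal tracial state. Both inclusions become equalities, and (i) and (ii) follow.
\end{proof}

\begin{remark}
Since $H$ is separable, any set of $\mu$-preserving $C^{1}$ flows generates the same algebra as some countable subset. Part (i) therefore holds for every group generated by such flows.
\end{remark}

\begin{remark}
Taking $\cl{M}=\cl{B}(\cl{K})$, part (iii) applies to every closed invariant subspace on which the generators are bounded. For an ergodic system, all of these subspaces, and in particular all finite-dimensional ones, carry representations of one and the same Lie group of dimension at most $d(d+1)/2$.
\end{remark}

\begin{theorem}\label{thm:classification}
Let $\Phi$ be a finite or countable family of $C^{1}$ flows on a $d$-dimensional manifold $X$, preserving a Borel probability measure $\mu$. The following are equivalent.
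\begin{itemize}
    \item[(i)] The generators $V_{j}$ are affiliated with a common finite von Neumann algebra on $H$.
    \item[(ii)] The $V_{j}$ are all $\tau$-measurable for some semifinite von Neumann algebra $(\cl{M},\tau)$ on $H$.
    \item[(iii)] The algebra $\VN$ is finite of type I.
    \item[(iv)] For almost every ergodic component $\nu$ there are a group $L_{\nu}$ of compact type, generators $\xi_{j}$ of its Lie algebra, and a continuous right action of $L_{\nu}$ on $\supp\nu$, such that
    \begin{gather*}
        \Phi_{j}^{t}(x)=x\cdot\exp(t\xi_{j}),\qquad x\in\supp\nu,\;t\in\bb{R},\;j\in J.
    \end{gather*}
\end{itemize}
In this case one can take $\dim L_{\nu}\leq r_{\nu}(r_{\nu}+1)/2\leq d(d+1)/2$.
\end{theorem}
\begin{proof}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. Assume (ii). By Theorem \ref{thm:structure}, $z=I$, so $\cl{F}$ is the whole Borel $\sigma$-algebra modulo $\mu$. As the Borel $\sigma$-algebra is countably generated, the same holds modulo almost every $\nu$. Lemma \ref{lem:extension}(ii) now gives (iv), with the bound on the dimension.

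Assume (iv). The group $L_{\nu}$ is generated by the $\exp(t\xi_{j})$, so it preserves $\nu$, and $\Phi$ acts on $L^{2}(X,\nu)$ through it. By Lemma \ref{lem:extension}(i), $\VN$ is contained in a direct integral of finite type I algebras. This gives (iii).
\end{proof}

\subsection{Consequences for the choice of controls}
We first show that finiteness confines the controls to the neutral directions of the drift $\Phi_{0}$.

\begin{corollary}\label{cor:hyperbolic}
Let $\Phi$ be a measure-preserving control system whose generators are affiliated with a common finite von Neumann algebra. Suppose that $\mu$ has compact support and is ergodic for $\Phi_{0}$. Then, for almost every $x$, each $\vec{V}_{j}(x)$ lies in the Oseledets space of $\Phi_{0}$ with exponent zero. If this space is one-dimensional and $\mu$ is not a point mass, then $V_{j}=c_{j}V_{0}$ for real constants $c_{j}$.
\end{corollary}
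\begin{proof}
The measure $\mu$ is its own ergodic component. Let $L$ act on $\supp\mu$ as in the proof of Theorem \ref{thm:classification}, with the vector fields $\vec{\xi}$ of Lemma \ref{lem:extension}(ii). On $\supp\mu$, the vector field of any $\cl{G}$-conjugate of $\Phi_{j}$ is $\vec{\xi}$ for some $\xi$ in the adjoint orbit of $\xi_{j}$. This orbit is bounded and $\supp\mu$ is compact, so these vector fields are uniformly bounded for each $j$.

For $Y\in\cl{Y}$, the vector $D\Phi_{0}^{t}(x)\vec{Y}(x)$ is the value at $\Phi_{0}^{t}(x)$ of such a conjugate. It is therefore bounded over $t\in\bb{R}$. By Oseledets' Theorem \cite{oseledets}, at almost every $x$ a vector whose two-sided orbit is bounded lies in the space with exponent zero. So this space contains $\Delta_{x}$. If it is one-dimensional, then $r_{\mu}\leq1$ and $\dim L\leq1$. If also $\mu$ is not a point mass, ergodicity gives $\xi_{0}\neq0$. Hence $\xi_{j}=c_{j}\xi_{0}$.
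\end{proof}

The second conclusion applies, for example, to a smooth volume-preserving Anosov flow on a closed connected manifold. At the other extreme are systems with a single orbit. By Chow's Theorem, these include all smooth bracket-generating systems on connected manifolds.

\begin{corollary}\label{cor:transitive}
Let $\Phi$ be a measure-preserving control system of smooth flows, and suppose that $\cl{G}$ acts transitively on $X$. Then the generators are affiliated with a common finite von Neumann algebra if and only if $X$ is compact and the flows preserve a common smooth Riemannian metric.
\end{corollary}
\begin{proof}
Suppose the algebra is finite. Every invariant probability measure has full support, so Theorem \ref{thm:classification} gives a transitive action of a group $L$ of compact type on $X$. The action is smooth, as one sees in the coordinates (\ref{eqn:chart}). Give $T_{x}X$ the quotient of an invariant inner product on $\fr{l}$ under the surjection $\xi\mapsto\vec{\xi}(x)$. This is a smooth invariant metric, and it is complete because it is homogeneous. All balls of radius one have the same positive $\mu$-measure. So the connected manifold $X$ has finite diameter, and is compact.

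Conversely, suppose $X$ is compact and the flows are isometric. The closure of $\cl{G}$ in the isometry group is compact and preserves $\mu$. By the Peter--Weyl Theorem, $\VN$ is a product of matrix algebras.
\end{proof}

The absence of type ${\rm II}_{1}$ also extends to quantum systems with finitely many internal degrees of freedom whose generators have the form $\nabla_{\vec{V}_{j}}+B_{j}$. Here the $\vec{V}_{j}$ generate smooth $\mu$-preserving flows, $\nabla$ is a unitary connection, and the $B_{j}$ are smooth skew-Hermitian potentials.

\begin{corollary}\label{cor:bundles}
Let $\Phi$ be a measure-preserving control system, and let $\cl{E}\rightarrow X$ be a smooth Hermitian vector bundle of finite rank $k$. Lift each $\Phi_{j}$ to a $C^{1}$ flow of unitary bundle automorphisms. Then the induced unitary groups on $L^{2}(X,\mu;\cl{E})$ generate a von Neumann algebra with no summand of type ${\rm II}_{1}$.
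\end{corollary}
\begin{proof}
The lifted flows act on the unit sphere bundle of $\cl{E}$. They preserve the probability measure built from $\mu$ and the round measure on the fibers. Sending a section $s$ to the function $v\mapsto\sqrt{k}\,\langle s(x),v\rangle$, $v\in\cl{E}_{x}$, is an equivariant isometry into the $L^{2}$-space of this system. The algebra in question is thus isomorphic to a summand of a Koopman von Neumann algebra, and Theorem \ref{thm:structure}(i) applies.
\end{proof}

\section{Examples and further discussion}\label{sec:examples}

\begin{example}[Linear flows on tori]
Let $\vec{V}_{0}=\alpha$ be a constant vector field on $\bb{T}^{d}$ with rationally independent entries, and let $\mu$ be Haar measure. In \cite[Example 6.1]{gh} this drift is paired with constant control fields. We show that no other $\mu$-preserving $C^{1}$ flows give a finite algebra on $L^{2}(\bb{T}^{d},\mu)$.

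If the algebra is finite, the fields $\vec{\xi}$, $\xi\in\fr{l}$, form a finite-dimensional space. This space is invariant under the drift, and hence under all translations. Its complexification is therefore spanned by fields $Z=e^{ik\cdot\theta}v$, with $k\in\bb{Z}^{d}$ and $0\neq v\in\bb{C}^{d}$. These fields are divergence-free, so $k\cdot v=0$, and it follows that $[Z,\overline{Z}]=0$. The Lie algebra of the $\vec{\xi}$ is a quotient of $\fr{l}$, so it has an invariant inner product. Let $\beta$ be its complex bilinear extension. Then
\begin{gather*}
    0=\beta(\vec{V}_{0},[Z,\overline{Z}])=\beta([\vec{V}_{0},Z],\overline{Z})=i(k\cdot\alpha)\,\beta(Z,\overline{Z}).
\end{gather*}
Hence $k=0$, and every control field is constant.
\end{example}

\begin{example}[Sharpness of the conclusions]
Rotation flows generating $SO(d+1)$ on $S^{d}$ attain the bound $d(d+1)/2$.

Both factors of $K\times\bb{R}^{n}$ can be needed at once. Let $X=\Gamma\backslash SO_{0}(4,1)$, with $\Gamma$ a cocompact lattice. Let the drift be the frame flow, and let the controls generate the subgroup $SO(3)$ which commutes with it. The drift is mixing, and $\VN$ is finite and non-abelian.

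The passage to ergodic components cannot be avoided. Take $X=S^{2}\times(1,2)$ with normalized product volume and second coordinate $s$. Let $\Omega_{1},\Omega_{2}$ be the rotation fields about two perpendicular axes, and put $\vec{V}_{0}=\Omega_{1}$ and $\vec{V}_{1}=s\Omega_{2}$. Then $\VN$ is finite by Theorem \ref{thm:classification}. However, the Lie algebra generated by the two fields contains $s^{2k}\Omega_{1}$ for every $k$.
\end{example}

\begin{example}[Infinite-dimensional state spaces]\label{ex:gaussian}
Let $(\cl{N},\tau)$ be a ${\rm II}_{1}$ factor generated by self-adjoint contractions $b_{0},b_{1}$, and put $\cl{H}=L^{2}(\cl{N},\tau)$. Let $X$ be the completion of $\cl{H}$ in the norm
\begin{gather*}
    \|\xi\|_{X}^{2}=\sum_{w}4^{-|w|}|\langle\xi,w\rangle|^{2},
\end{gather*}
where $w$ runs over the words in $b_{0},b_{1}$. The inclusion $\cl{H}\subseteq X$ is Hilbert--Schmidt. So the standard Gaussian measure of $\cl{H}$, viewed as a real space, is a Borel probability measure $\mu$ on $X$. Since $\|b_{j}\xi\|_{X}\leq2\|\xi\|_{X}$, the groups $e^{itb_{j}}$ extend to smooth linear flows on $X$ which preserve $\mu$.

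By the Wiener chaos decomposition \cite{janson}, the Koopman representation is the sum of the symmetric tensor powers of $\cl{H}\oplus\overline{\cl{H}}$. Each tensor power generates a subalgebra of a tensor power of $\cl{N}\oplus\cl{N}^{\rm op}$, so the Koopman von Neumann algebra is finite. Its restriction to $\cl{H}$ is $\cl{N}$, which is therefore a direct summand. Thus Theorem \ref{thm:structure}(i) fails for two linear flows on a Hilbert space.
\end{example}

\begin{example}[Discrete time]
Let a free subgroup $\bb{F}_{2}\subseteq SL_{2}(\bb{Z})$ act diagonally on $\bb{T}^{2}\times\bb{T}^{2}$. The characters of this torus are indexed by $2\times2$ integer matrices, and the identity matrix has trivial stabilizer. Its orbit spans a copy of the regular representation. So the free group factor $L(\bb{F}_{2})$ is a summand of the algebra generated by the Koopman operators. It is therefore essential that the group be generated by flows.
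\end{example}

\begin{remark}
Lemma \ref{lem:metric} uses an invariant \textit{probability} measure. We do not know whether Theorem \ref{thm:structure}(i) holds for the half-density representations of flows which have no such measure. Lemma \ref{lem:differential} is specific to generators of first order. We also do not know whether differential operators of higher order on a finite-dimensional manifold can generate an algebra of type ${\rm II}_{1}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aw} J. Aaronson and B. Weiss, \textit{Remarks on the tightness of cocycles}, Colloq. Math. \textbf{84/85} (2000), 363--376.

\bibitem{am} H. Ando and Y. Matsuzawa, \textit{Lie group-Lie algebra correspondences of unitary groups in finite von Neumann algebras}, Hokkaido Math. J. \textbf{41} (2012), 31--99.

\bibitem{belabbas} M. A. Belabbas, \textit{Rigidity for Lie algebras of locally finite derivations}, arXiv:2608.12567 (2026).

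\bibitem{dixmier} J. Dixmier, \textit{Von Neumann Algebras}, North-Holland, 1981.

\bibitem{gh} D. Giannakis and G. Hoefer, \textit{Affiliated operators for classical and quantum control}, arXiv:2605.13774 (2026).

\bibitem{hvn} P. R. Halmos and J. von Neumann, \textit{Operator methods in classical mechanics, II}, Ann. of Math. \textbf{43} (1942), 332--350.

\bibitem{ht} J. S. Hopper and O. Tse, \textit{Optimal control of the Liouville-von Neumann equation in tracial von Neumann algebras via relaxation}, arXiv:2612.04792 (2026).

\bibitem{janson} S. Janson, \textit{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{ks} R. V. Kadison and I. M. Singer, \textit{Some remarks on representations of connected groups}, Proc. Nat. Acad. Sci. U.S.A. \textbf{38} (1952), 419--423.

\bibitem{katsus} N. Katayama and Y. Susuki, \textit{On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems}, arXiv:2611.20438 (2026).

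\bibitem{kobayashi} S. Kobayashi, \textit{Transformation Groups in Differential Geometry}, Springer, 1972.

\bibitem{kostant} B. Kostant, \textit{Holonomy and the Lie algebra of infinitesimal motions of a Riemannian manifold}, Trans. Amer. Math. Soc. \textbf{80} (1955), 528--542.

\bibitem{mvn} F. J. Murray and J. von Neumann, \textit{On rings of operators}, Ann. of Math. \textbf{37} (1936), 116--229.

\bibitem{nelson_one} E. Nelson, \textit{Analytic vectors}, Ann. of Math. \textbf{70} (1959), 572--615.

\bibitem{nelson_two} E. Nelson, \textit{Notes on non-commutative integration}, J. Funct. Anal. \textbf{15} (1974), 103--116.

\bibitem{oseledets} V. I. Oseledets, \textit{A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems}, Trans. Moscow Math. Soc. \textbf{19} (1968), 197--231.

\bibitem{schmidt} K. Schmidt, \textit{Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions}, Ergodic Theory Dynam. Systems \textbf{1} (1981), 223--236.

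\bibitem{svn} I. E. Segal and J. von Neumann, \textit{A theorem on unitary representations of semisimple Lie groups}, Ann. of Math. \textbf{52} (1950), 509--517.

\bibitem{sussmann} H. J. Sussmann, \textit{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc. \textbf{180} (1973), 171--188.

\bibitem{terp} M. Terp, \textit{$L^{p}$ Spaces Associated with von Neumann Algebras}, lecture notes, University of Copenhagen, 1981.

\bibitem{zimmer_one} R. J. Zimmer, \textit{On the cohomology of ergodic group actions}, Israel J. Math. \textbf{35} (1980), 289--300.

\bibitem{zimmer_two} R. J. Zimmer, \textit{Volume preserving actions of lattices in semisimple groups on compact manifolds}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{59} (1984), 5--33.

\end{thebibliography}

\end{document}
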